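# Quaternion Toeplitz Operators with Bounded Generating Functions: the Hermitian Classification and a Winding Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to unitary equivalence, all Hermitian Toeplitz operators with bounded quaternion-valued generating functions. Apart from the real multiples of the identity, they are exactly the self-adjoint operators whose spectral measure is equivalent to Lebesgue measure on a compact interval. Thus singular spectrum never occurs, while every measurable multiplicity function does. The first property fails for 2-by-2 block Toeplitz operators, and the second fails for complex scalar ones. For a continuous generating function, not necessarily Hermitian, we show that the degree of a map of the three-sphere acts as the winding number and determines the left spectrum. For bounded generating functions, the range of this map lies in one component of the left spectrum, but the left spectrum can be disconnected.

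## 1 Introduction

Let $\mathbb H$ be the algebra of quaternions, with imaginary units $i$, $j$, $k=ij$, and identify $\mathbb C$ with $\mathbb R+\mathbb Ri$. A bounded measurable function $f:[-\pi,\pi]\to\mathbb H$ generates
$$
t_s=\frac1{2\pi}\int_{-\pi}^{\pi}f(x)e^{-isx}dx,\qquad T_n(f)=[t_{s-l}]_{s,l=0}^{n-1},\qquad T(f)=[t_{s-l}]_{s,l\ge0}.
$$
Hermitian matrices of this form are covariance matrices in quaternion signal processing. Lin, Ng and Pan [12] described their generating functions and proved a Grenander–Szegő theorem for them. They closed by asking how quaternion Toeplitz spectra depend on the generating function, and whether the winding number has a hypercomplex counterpart.

Our main result, Theorem 2.7, classifies the Hermitian operators $T(f)$ with bounded $f$. If $f$ is not constant, the spectrum of $T(f)$ is an interval and is purely absolutely continuous. Conversely, every measurable multiplicity function with values in $\{1,2,\dots,\infty\}$ occurs on that interval. The proof also confines the singular spectrum of any bounded Hermitian block Toeplitz operator to an explicit interval (Theorem 2.2).

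We then answer the question on the winding number for the left spectrum and continuous $f$ (Theorem 3.2). For bounded $f$, we show that Widom's connectedness theorem [21] fails for the left spectrum, and we prove a weaker form of it (Theorem 3.3).

For complex scalar symbols, absolute continuity is due to Rosenblum [17], and the multiplicity was found by Ismagilov [10] and Rosenblum [18]. That theory rests on the explicit Wiener–Hopf factorization of a scalar function, which is not available when the values of the symbol do not commute. Rational matrix symbols were studied by Rodman [16]. The corresponding classification of self-adjoint Hankel operators is due to Megretskii, Peller and Treil [13].

Over the quaternions, earlier work includes distribution theorems for block multilevel sequences [11], a Szegő–Verblunsky theorem [7], and factorization in the Wiener algebra with applications to Toeplitz operators [1, 19]. To our knowledge, the spectral type, the possible multiplicities and the connectedness question have not been settled before.

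Section 2 treats Hermitian operators, Section 3 treats the winding number, and Section 4 contains concluding remarks. Three proofs are placed in the appendices.

### 1.1 Preliminaries

Scalars act on $\ell^2(\mathbb H)$ from the right. For $\alpha,\beta\in\mathbb C$, put
$$
\chi(\alpha+\beta j)=\begin{bmatrix}\alpha&-\beta\\ \bar\beta&\bar\alpha\end{bmatrix},\qquad J=\chi(j),\qquad \sigma_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
$$
The map $\chi$ is a real $*$-homomorphism, and $\det\chi(q)=|q|^2$.

Integrals over the unit circle $\mathbb T$ use normalized arc length. We write $H^p$ for the Hardy spaces, $H^2_-=L^2\ominus H^2$, and $P_+$ for the projection onto $H^2$. A bounded $N\times N$ function $\Psi$ defines the block Toeplitz operator $T(\Psi)=P_+\Psi$ on $H^2(\mathbb C^N)$. If $S$ is multiplication by $z$, then $S^*T(\Psi)S=T(\Psi)$.

Write $f=f_1+f_2j$ with complex $f_1,f_2$. As a complex-linear operator, $T(f)$ is unitarily equivalent to $T(G)$, where
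$$
G(e^{ix})=\sum_s\chi(t_s)e^{isx}=\begin{bmatrix}f_1(x)&-f_2(-x)\\ \overline{f_2(x)}&\overline{f_1(-x)}\end{bmatrix}.
$$
We call $G$ the symbol of $f$. Put $\Psi^\sharp(z)=J\overline{\Psi(\bar z)}J^{-1}$. The symbols of bounded functions $f$ are exactly the bounded solutions of $G^\sharp=G$. In particular, $G$ may be prescribed freely on the upper half circle. The operators $T(\Psi)$ and $T(\Psi^\sharp)$ are antiunitarily equivalent, through $u(z)\mapsto J\overline{u(\bar z)}$.

We call $f$ *Hermitian* if $T(f)$ is Hermitian, that is, if $G=G^*$ a.e. In this case let $\check f\le\hat f$ be the eigenvalues of $G$, and set
$$
a=\operatorname{ess\,inf}\check f,\qquad b=\operatorname{ess\,sup}\hat f,\qquad \int\varphi\,d\nu=\frac12\int_{\mathbb T}\big[\varphi(\check f)+\varphi(\hat f)\big].
$$
Then $a\le T(f)\le b$, and $a<b$ unless $f$ is constant. The probability measure $\nu$ is the limiting eigenvalue distribution of $T_n(f)$ [12].

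Self-adjoint operators on separable quaternion Hilbert spaces are classified by the class of the spectral measure and the multiplicity function [20]. Passing to the complex form keeps the class and doubles the multiplicity.

We use four known facts about bounded matrix symbols. See [4] for the first three and [15] for the last.

**(F1)** $T(\Psi_1)T(\Psi_2)-T(\Psi_1\Psi_2)$ is of trace class if one factor is smooth. It vanishes if $\Psi_1^*\in H^\infty$ or $\Psi_2\in H^\infty$.

**(F2)** If $T(\Psi)$ is Fredholm, then $\Psi^{-1}$ is bounded. For continuous $\Psi$ the converse holds, and the index is minus the winding number of $\det\Psi$.

**(F3)** If $\Psi$ agrees near each point of $\mathbb T$ with the symbol of some Fredholm Toeplitz operator, then $T(\Psi)$ is Fredholm.

**(F4)** Let $\Psi$ be continuous and invertible, $\tilde\Psi(z)=\Psi(\bar z)$, and $\ell=\dim\ker T(\Psi)+\dim\ker T(\tilde\Psi)$. As $n\to\infty$, the $\ell$ smallest singular values of the section $T_n(\Psi)$ tend to zero, and the others stay bounded away from zero.

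## 2 Hermitian Quaternion Toeplitz Operators

### 2.1 Absolute Continuity

We first allow blocks. Let $T$ be a bounded Hermitian Toeplitz operator with $d\times d$ blocks over $\mathbb K=\mathbb C$ or $\mathbb H$. Put $r=1$ in the first case and $r=2$ in the second. The complex form of $T$ is $T(G)$, where $G$ is Hermitian of order $N=rd$. Let $\gamma_1\le\dots\le\gamma_N$ be the eigenvalues of $G$.

Fix a unit vector $v\in\mathbb K^d$, placed in the first block. Let $V$ be the constant $N\times r$ matrix $v$ or $\chi(v)$, respectively. For $\operatorname{Im}\zeta>0$, put $U=(T(G)-\zeta)^{-1}V$, an $N\times r$ function in $H^2$. Then
$$
V^*U(0)=g(\zeta)I_r,\qquad g(\zeta)=\int\frac{d\mu_v(t)}{t-\zeta},\tag{2.1}
$$
where $\mu_v$ is the spectral measure of each column of $V$. Indeed, for large real $\zeta$ the number $v^*(T-\zeta)^{-1}v$ is real, so $V^*U(0)$ is scalar. Analytic continuation gives (2.1).

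**Lemma 2.1.** *Let $\operatorname{Im}\zeta>0$. Then $U(z)$ has rank $r$ for a.e. $z\in\mathbb T$. If $\gamma_1'\le\dots\le\gamma_r'$ are the eigenvalues of the compression of $G(z)$ to the range of $U(z)$, then*
$$
\arg g(\zeta)=\frac1r\sum_{l=1}^r\int_{\mathbb T}\arg(\gamma_l'-\bar\zeta),\tag{2.2}
$$
*with all arguments in $(0,\pi)$.*

*Proof.* The function $\det(V^*U)$ lies in $H^1$ and equals $g(\zeta)^r\ne0$ at the origin. It is therefore nonzero a.e., which proves the first claim.

We have $(G-\zeta)U=V+W$ with $W\in H^2_-$. Hence
$$
\Psi:=U^*(G-\bar\zeta)U=(V+W)^*U
$$
lies in $H^1$, and $\Psi(0)=g(\zeta)I_r$. On the circle, $\operatorname{Im}\Psi=(\operatorname{Im}\zeta)U^*U$ is positive definite a.e. By the Poisson formula, $\operatorname{Im}\Psi$ is positive definite in the disc. Thus $\operatorname{Im}\operatorname{tr}\log\Psi$, the sum of the arguments of the eigenvalues of $\Psi$, is a bounded harmonic function. Its value at the origin is $r\arg g(\zeta)$.

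On the circle, $\Psi=R(G'-\bar\zeta)R$, where $R=(U^*U)^{1/2}$ and $G'$ has eigenvalues $\gamma_l'$. The sum of the arguments is continuous in the positive definite matrix $R$. It is constant modulo $2\pi$, since $\det R>0$. So it equals its value at $R=I$, and the mean value property gives (2.2). ∎

The use of $U^*(G-\bar\zeta)U$ goes back to the proof by Hartman and Wintner [8] that nonconstant real scalar symbols give no eigenvalues.

**Theorem 2.2.** *Let $T$ be a bounded Hermitian block Toeplitz operator over $\mathbb C$ or $\mathbb H$, as above. Then $T$ is purely absolutely continuous outside the possibly empty interval*
$$
Q=\{x\in\mathbb R:\ \operatorname{ess\,sup}\gamma_r\le x\le\operatorname{ess\,inf}\gamma_{N+1-r}\}.
$$

*Proof.* We first show that $\mu_v$ is absolutely continuous off $Q$. Put $\eta(x)=\pi^{-1}\arg g(x+i0)\in[0,1]$.

Let $x_0<\operatorname{ess\,sup}\gamma_r$. Choose a bounded open interval $I\ni x_0$ such that $\gamma_r>\sup I$ on a set of positive measure. Cauchy interlacing gives $\gamma_r'\ge\gamma_r$. So on that set the last integrand in (2.2) tends to zero as $\zeta\to x\in I$. Hence $\eta\le\alpha$ a.e. on $I$, for some $\alpha\in(0,1)$.

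This bound excludes a singular part by a classical argument [3], which we recall. Let $h(\zeta)=\int_I\eta(t)(t-\zeta)^{-1}dt$. The imaginary part of $\log g-h$ is bounded and vanishes a.e. on $I$, so this function continues analytically across $I$. Also $0\le\operatorname{Im}h\le\pi\alpha$. For $1<p<1/\alpha$, it follows that
$$
\cos(p\pi\alpha/2)\,|e^h|^p\le\operatorname{Re}e^{p(h-i\pi\alpha/2)}.
$$
The right side is positive and harmonic in the upper half-plane, so its integrals over $I+iy$ are bounded for $0<y<1$. Thus $g(\cdot+iy)$ is bounded in $L^p$ on compact subsets of $I$. By Stieltjes inversion, $\mu_v$ is absolutely continuous on $I$. Points $x_0>\operatorname{ess\,inf}\gamma_{N+1-r}$ are handled by replacing $T$ with $-T$.

Now let $\Delta$ be a Borel set of Lebesgue measure zero, disjoint from $Q$. Let $\mathcal S$ be the range of the spectral projection of $T(G)$ for $\Delta$. Since $\mu_v(\Delta)=0$ for all $v$, every $u\in\mathcal S$ is orthogonal to the constants. Hence $u=SS^*u$, and
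$$
T(G)S^*u=S^*T(G)SS^*u=S^*T(G)u.
$$
So $S^*|_{\mathcal S}$ is an isometry intertwining $T(G)|_{\mathcal S}$ with $T(G)$. It preserves spectral measures, and therefore $S^*\mathcal S\subset\mathcal S$. Every $S^{*n}u$ is then orthogonal to the constants, so $u=0$. ∎

For $\mathbb K=\mathbb C$ and $d=1$, this is Rosenblum's theorem for bounded symbols. The interval $Q$ is also empty for nonconstant scalar quaternion symbols, and in that case (2.2) becomes explicit.

**Theorem 2.3.** *Let $f$ be bounded, Hermitian and not constant.*

**(i)** *The spectral measure of $T(f)$ is equivalent to Lebesgue measure on $[a,b]$.*

**(ii)** *The spectral measure of the first coordinate vector has density*
$$
\rho(x)=\frac1\pi\sin\big(\pi\nu((-\infty,x])\big)\exp\Big(-\int\log|t-x|\,d\nu(t)\Big).
$$

*Proof.* Here $N=r=2$, so $Q=\{x:b\le x\le a\}$ is empty. Thus $T(f)$ is absolutely continuous.

The compression in Lemma 2.1 is all of $G(z)$, so $\arg g(\zeta)=-\int\arg(t-\zeta)\,d\nu(t)$. This determines $g$ up to a positive factor. Since $g(\zeta)\sim-1/\zeta$ at infinity,
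$$
g(\zeta)=\exp\Big(-\int\log(t-\zeta)\,d\nu(t)\Big).
$$
Taking $\pi^{-1}\operatorname{Im}g(x+i0)$ gives (ii). For $a<x<b$ we have $0<\nu((-\infty,x])<1$, so $\rho>0$ a.e. on $[a,b]$. Since the spectrum lies in $[a,b]$, (i) follows. ∎

For the finite matrices, this describes the eigenvectors near the boundary.

**Corollary 2.4.** *Let $f$ be as in Theorem 2.3. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $T_n(f)$, with real eigenvalues $\lambda_1,\dots,\lambda_n$. For every continuous $\varphi$ and every fixed $s\ge0$,*
$$
\sum_{l=1}^n|u_l(0)|^2\varphi(\lambda_l)\to\int_a^b\varphi\rho\,dx,\qquad \max_l|u_l(s)|\to0 .
$$

*Proof.* The sections converge strongly to $T(f)$. So the spectral measure of each coordinate vector converges weakly to its spectral measure for $T(f)$. The limit has no atoms, so the largest atom tends to zero. ∎

### 2.2 Unitary Classification

We now show that Theorem 2.3(i) is the only restriction. Let $\mathcal P$ be the set of Hermitian $2\times2$ matrices with eigenvalues $1$ and $-1$. It is a two-sphere.

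**Lemma 2.5.** *Let $A$ be a self-adjoint operator on a separable complex Hilbert space, with $-1\le A\le1$ and without the eigenvalues $\pm1$. There is a function $\Phi:\mathbb T\to\mathcal P$, smooth off a countable compact subset of the open upper half circle, such that $T(\Phi)$ is unitarily equivalent to $A\oplus I\oplus(-I)$. Here $I$ is the identity on $H^2$.*

*Proof.* See Appendix A. ∎

**Remark.** For these symbols $Q=[-1,1]$, and the singular spectrum inside $Q$ is arbitrary. So Theorem 2.2 is sharp, and the relation $G^\sharp=G$ is essential in Theorem 2.3.

The next lemma lets us insert $\Phi$ into a quaternion symbol.

**Lemma 2.6.** *Let $G,G_1,G_2,G_3:\mathbb T\to\mathcal P$ be measurable, and let $\Sigma_1,\Sigma_2,\Sigma_3$ be disjoint compact sets. Suppose that $G_l$ is smooth off $\Sigma_l$, that $G=G_l$ near $\Sigma_l$, and that $G$ is smooth off $\bigcup_l\Sigma_l$. Then the absolutely continuous parts of $T(G)$ and $\bigoplus_lT(G_l)$ are unitarily equivalent.*

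*Proof.* See Appendix B. ∎

We also need the scalar multiplicity formula [10, 18]. Let $\psi$ be a bounded nonconstant real symbol. For a.e. $x$ between its essential bounds, the multiplicity of $T(\psi)$ at $x$ is the number of arcs that make up $\{\psi<x\}$ modulo null sets. It is infinite if this set is not a finite union of arcs.

**Theorem 2.7.**

**(i)** *A bounded self-adjoint operator on $\ell^2(\mathbb H)$ is unitarily equivalent to $T(f)$ for some bounded Hermitian $f$ if and only if it is a real multiple of the identity, or its spectral measure is equivalent to Lebesgue measure on an interval $[a,b]$ with $a<b$.*

**(ii)** *Let $a<b$, and let $m:[a,b]\to\{1,2,\dots,\infty\}$ be measurable. There is a bounded Hermitian $f$, smooth off a countable closed set, such that $\check f=a$ and $\hat f=b$ a.e., and $T(f)$ has multiplicity function $m$.*

*Proof.* Part (i) follows from Theorem 2.3 and part (ii).

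For (ii), an affine change reduces the problem to $[a,b]=[-1,1]$. Let $A$ be the absolutely continuous complex operator with multiplicity $m-1$ on $[-1,1]$, and take $\Phi$ from Lemma 2.5. Let $\Sigma_1$ be a closed arc in the open upper half circle that contains the singularities of $\Phi$.

Since $\mathcal P$ is connected, there is a $\mathcal P$-valued function $G$ on the upper half circle that equals $\Phi$ near $\Sigma_1$, equals $\sigma_3$ near $\pm1$, and is smooth off $\Sigma_1$. Extend it by $G^\sharp=G$. It is then the symbol of a Hermitian $f$ with $\check f=-1$ and $\hat f=1$.

Because $J\sigma_3J^{-1}=-\sigma_3$, Lemma 2.6 applies with
$$
G_1=\Phi,\qquad G_2=\Phi^\sharp,\qquad G_3(z)=\operatorname{sgn}(\operatorname{Im}z)\,\sigma_3,
$$
where $\Sigma_2$ is the mirror image of $\Sigma_1$ and $\Sigma_3=\{1,-1\}$. Each of $T(G_1)$ and $T(G_2)$ has absolutely continuous multiplicity $m-1$. By the scalar formula, $T(G_3)$ has multiplicity $2$ on $[-1,1]$.

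So the absolutely continuous part of $T(G)$ has multiplicity $2m$. By Theorem 2.3 there is no other part. Hence $T(f)$ has quaternion multiplicity $m$. ∎

**Remark.** Part (ii) has no complex analogue, even if the distribution of the symbol is left free. Suppose that a scalar $T(\psi)$ has multiplicity one a.e. on a dense open subset of its spectrum. For $x$ interior to the spectrum, $\{\psi<x\}$ is then an increasing union of arcs, hence an arc. So the multiplicity is one a.e. In particular, $m=1+\mathbf 1_K$ cannot occur when $K$ is a Cantor set of positive measure.

## 3 The Winding Number and Left Spectra

In this section $f$ need not be Hermitian. For $\lambda\in\mathbb H$, write $T(f)-\lambda$ for $T(f-\lambda)$, so that $\lambda$ multiplies from the left. The *left spectrum* $\sigma_l(T(f))$ is the compact set of $\lambda$ for which this operator is not invertible.

Let $\mathbb S$ be the set of pure unit quaternions. We extend $f$ to the unit sphere $S^3\subset\mathbb H$ by
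$$
F(\cos x+\omega\sin x)=p(x)+q(x)\omega,\qquad 0\le x\le\pi,\ \ \omega\in\mathbb S,
$$
where $p(x)=\frac12(f(x)+f(-x))$ and $q(x)=\frac12(f(-x)-f(x))\,i$. If the coefficients are absolutely summable, then $F(w)=\sum_st_sw^s$.

Every complex $2\times2$ matrix has a unique form $X=\chi(p)+i\chi(q)$ with $p,q\in\mathbb H$. For $X=G(e^{ix})$, these are $p(x)$ and $q(x)$. By polarization, with the dot product of $\mathbb R^4$,
$$
\det(X-\chi(\lambda))=|p-\lambda|^2-|q|^2+2i\,(p-\lambda)\cdot q .
$$
Therefore
$$
Z(X):=\{\lambda\in\mathbb H:\det(X-\chi(\lambda))=0\}=p+q\,\mathbb S,\tag{3.1}
$$
which is a two-sphere or a point. Let $\mathcal R(f)$ be the union of the sets $Z(X)$ over the essential range of $G$. This is the essential range of $F$. By (F2), $\mathcal R(f)\subset\sigma_l(T(f))$.

Coburn's lemma [5] fails for general matrix symbols, but it holds here.

**Lemma 3.1.** *If $f$ is bounded and not zero, then $T(f)$ or $T(f)^*$ is injective.*

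*Proof.* Suppose that $T(f)u=0$ and $T(f)^*v=0$ with $u,v\ne0$. Put $U=\sum_s\chi(u_s)z^s$ and $V=\sum_s\chi(v_s)z^s$. Then $GU$ and $G^*V$ lie in $H^2_-$. So $V^*GU$ lies in both $zH^1$ and $\overline{zH^1}$, and it vanishes.

For real $t\in(-1,1)$, we have $\det U(t)=|\sum_su_st^s|^2$, which is not identically zero. Since $\det U\in H^1$, the matrix $U$ is invertible a.e. on $\mathbb T$. The same holds for $V$. Hence $G=0$, a contradiction. ∎

### 3.1 Continuous Generating Functions

If $f$ is continuous and $2\pi$-periodic, then $F$ is continuous. For $\lambda\notin F(S^3)$, we define the *winding number* $\operatorname{wind}(f,\lambda)$ as the degree of
$$
\frac{F-\lambda}{|F-\lambda|}:S^3\to S^3 .
$$

**Theorem 3.2.** *Let $f$ be continuous and $2\pi$-periodic.*

**(i)** *$T(f)-\lambda$ is Fredholm if and only if $\lambda\notin F(S^3)$. In that case, with $\kappa=\operatorname{wind}(f,\lambda)$, its kernel and cokernel have quaternion dimensions $\max(0,-\kappa)$ and $\max(0,\kappa)$.*

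**(ii)** *$\sigma_l(T(f))=F(S^3)\cup\{\lambda\notin F(S^3):\operatorname{wind}(f,\lambda)\ne0\}$.*

**(iii)** *For $\lambda\notin F(S^3)$, exactly $|\kappa|$ singular values of $T_n(f)-\lambda I$ tend to zero as $n\to\infty$. The others stay bounded away from zero.*

*Proof.* The Fredholm criterion follows from (3.1) and (F2). We claim that $\det(G-\chi(\lambda))$ has winding number $2\kappa$.

Replace $f$ by $f-\lambda$. By (3.1), both numbers are unchanged by any deformation along which $\det G$ has no zero. Passing to a Fejér mean, we may assume that $\sum_st_sz^s$ is a Laurent polynomial in a central variable $z$. The fundamental theorem of algebra for quaternions [6] factors it as
$$
c\,z^{-L}(z-\alpha_1)\cdots(z-\alpha_M).
$$
The zeros of $\det(z-\chi(\alpha))$ have modulus $|\alpha|$, so no $\alpha_l$ has modulus one. Let $t$ decrease from $1$ to $0$. Deform a factor through $z-t\alpha_l$ if $|\alpha_l|<1$, and through $tz-\alpha_l$ otherwise. We arrive at a monomial $c'z^e$. Its determinant has winding number $2e$, and $w\mapsto c'w^e$ has degree $e$. This proves the claim.

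The quaternion index is therefore $-\kappa$, and Lemma 3.1 gives (i) and (ii).

For (iii), $G(\bar z)$ is the symbol of $f(-x)$, and its determinant winds in the opposite direction. So $\ell=2|\kappa|$ in (F4). Each quaternion singular value appears twice in the complex form. ∎

**Remark.** For absolutely summable coefficients, kernel dimensions can also be obtained from the factorization theory of [19]. Theorem 3.2 identifies the index of that factorization with a degree.

### 3.2 Bounded Generating Functions

By Theorem 3.2(ii), the left spectrum is connected when $f$ is continuous. Widom [21] proved that the spectrum is connected for every bounded complex scalar symbol. The first half of his argument extends, with the degree in place of a contour integral. The conclusion does not.

**Theorem 3.3.**

**(i)** *For every bounded $f$, the set $\mathcal R(f)$ lies in a single connected component of $\sigma_l(T(f))$.*

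**(ii)** *There is a bounded $f$, continuous except at $\pm\pi/2$, such that $T(f)$ is skew-Hermitian and $\sigma_l(T(f))$ is disconnected, with $0$ as an isolated point.*

*Proof.* Part (ii) is proved in Appendix C.

Suppose that (i) fails. Then the left spectrum is a disjoint union of compact sets $K_0$ and $K_1$, both meeting $\mathcal R(f)$. Choose a bounded open set $\Omega\supset K_1$ with smooth boundary $\Gamma$ and $\overline\Omega\cap K_0=\emptyset$.

The sets $Z(X)$ are connected and depend continuously on $X$. Hence, for a.e. $z$, the set $Z(G(z))$ lies in $K_0$ or in $K_1$, and both cases occur on sets of positive measure.

For continuous $\Psi:\Gamma\to GL_2(\mathbb C)$, let $\delta(\Psi)$ be the degree of its normalized first column, a map $\Gamma\to S^3$. Since $GL_2(\mathbb C)\simeq S^1\times S^3$ has no second cohomology, the Künneth formula gives $\delta(\Psi_1\Psi_2)=\delta(\Psi_1)+\delta(\Psi_2)$.

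Put $G_\lambda=G-\chi(\lambda)$. The first column of $G_\lambda(z)$ is a real affine bijection $\mathbb H\to\mathbb C^2$, and its zero lies in $Z(G(z))$. So $\delta(\lambda\mapsto G_\lambda(z))$ is $0$ if $Z(G(z))\subset K_0$, and is $\pm1$ if $Z(G(z))\subset K_1$. We obtain a contradiction by showing that this degree is constant a.e.

For $\lambda\in\Gamma$, define
$$
U=T(G_\lambda)^{-1}I_2,\qquad V=G_\lambda U,\qquad U'=T(G_\lambda^*)^{-1}I_2,\qquad V'=G_\lambda^*U'.
$$
Then $U,U'\in H^2$ and $V,V'\in I_2+H^2_-$. The function $V'^*U=U'^*V$ lies in $H^1\cap\overline{H^1}$, so
$$
V'^*U=U'^*V=U(0).\tag{3.2}
$$
The Poisson extensions satisfy the same identities in the disc.

The matrix $U(0)$ is invertible. Indeed, if $U(0)c=0$, then $Uc=Su$ with $T(G_\lambda)u=S^*c=0$. So $u=0$ and $c=0$.

All four functions depend smoothly on $\lambda$, with values in $L^2(\mathbb T)$. They are therefore square-integrable functions of $z$ with values in the Sobolev space $W^{2,2}(\Gamma)$, which embeds in $C(\Gamma)$. By Fatou's theorem for Hilbert-space-valued functions, for a.e. $z$ their Poisson extensions converge radially, uniformly on $\Gamma$.

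For such $z$, (3.2) shows that $U(tz)$ and $V(tz)$, $0\le t\le1$, are homotopies of maps $\Gamma\to GL_2(\mathbb C)$. They start at $U(0)$ and $I_2$. For a.e. $z$, the identity $V(z)=G_\lambda(z)U(z)$ holds on a countable dense subset of $\Gamma$, hence on all of $\Gamma$. Thus
$$
\delta(G_\lambda(z))=\delta(V(z))-\delta(U(z))=-\delta(U(0)),
$$
which does not depend on $z$. ∎

## 4 Concluding Remarks

For bounded nonconstant Hermitian generating functions, the Grenander–Szegő distribution determines the spectrum of $T(f)$, its spectral type and the spectral measure of the first coordinate. It does not determine the multiplicity, since a single two-point distribution is compatible with every multiplicity function. For continuous generating functions, the left spectrum is determined by a degree on $S^3$.

We have not given a formula for the multiplicity of a prescribed rough $f$. Unbounded generating functions and the right spectrum of non-Hermitian operators are also not treated here.

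## Appendix A. Proof of Lemma 2.5

We obtain the symbol from a stable linear system that solves a Lyapunov equation. This method was developed for Hankel operators in [13, 14]. The function $\Theta$ below is a Livšic characteristic function.

**The system.** By the spectral theorem, we may take $A$ to be multiplication by $\cos\alpha$ on $\mathcal H=L^2(\mu)$. Here $\mu$ is a finite measure on the set of pairs $(\alpha,l)\in(0,\pi)\times\{1,2,\dots\}$. Let $D$ be multiplication by $1/l$. Define $\Lambda:\mathbb C^2\to\mathcal H$ by
$$
\Lambda c=c_1\cos\tfrac\alpha2+c_2\sin\tfrac\alpha2 .
$$
Let $K$ be the integral operator on $\mathcal H$ with kernel
$$
K\big((\alpha,l),(\beta,l')\big)=-\tfrac i2\cot\tfrac{\alpha+\beta}2\,\sin\tfrac{\alpha-\beta}2 .
$$
This kernel is Hermitian. It is bounded by $\frac12$, because $|\sin\frac{\alpha-\beta}2|\le\sin\frac{\alpha+\beta}2$. So $K$ is self-adjoint and compact.

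Put $L=D+K-\frac i2\Lambda\Lambda^*$. Then
$$
AL^*-LA=i\Lambda\sigma_3\Lambda^*.\tag{A.1}
$$
To check this, write $\xi=\frac{\alpha+\beta}2$ and $\eta=\frac{\alpha-\beta}2$. The kernels of $\Lambda\Lambda^*$ and $\Lambda\sigma_3\Lambda^*$ are $\cos\eta$ and $\cos\xi$. The kernel of $AK-KA$ is $i\cos\xi\sin^2\eta$. The kernel of $\frac i2(A\Lambda\Lambda^*+\Lambda\Lambda^*A)$ is $i\cos\xi\cos^2\eta$. Their sum is $i\cos\xi$, and $D$ commutes with $A$.

**Stability.** Let $x$ be real. Since $\operatorname{Im}\langle Lh,h\rangle=-\frac12\|\Lambda^*h\|^2$,
$$
\mathcal N:=\ker(L-x)=\ker(D+K-x)\cap\ker\Lambda^*=\ker(L^*-x).
$$
By (A.1), $A\mathcal N\subset\mathcal N$. So every $h\in\mathcal N$ satisfies
$$
\int h\cos\tfrac\alpha2\,\cos^n\alpha\,d\mu=0,\qquad n\ge0.
$$
It follows that the image of the measure $h\,d\mu$ under $(\alpha,l)\mapsto\alpha$ is zero. In particular $Kh=0$, so $Dh=xh$. Then $h$ is supported on a single value of $l$, and the vanishing of the image measure gives $h=0$.

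Thus neither $L$ nor $L^*$ has a real eigenvalue. Since $L-D$ is compact, the real spectrum of $L$ lies in $\Sigma_0=\{0,1,\frac12,\frac13,\dots\}$.

The Arendt–Batty–Lyubich–Vũ theorem [2] states that a bounded $C_0$-semigroup tends strongly to zero if its generator has countable imaginary spectrum and the adjoint of the generator has no imaginary eigenvalue. It applies to both contraction semigroups $e^{-itL}$ and $e^{itL^*}$.

Along an orbit $h_t$ of either semigroup, $\frac d{dt}\|h_t\|^2=-\|\Lambda^*h_t\|^2$. Hence $\int_0^\infty\|\Lambda^*h_t\|^2dt=\|h_0\|^2$. By Plancherel's theorem, the maps
$$
(\Gamma_+h)(x)=\frac{\Lambda^*(x-L)^{-1}h}{\sqrt{2\pi}},\qquad (\Gamma_-h)(x)=\frac{\Lambda^*(x-L^*)^{-1}h}{\sqrt{2\pi}}
$$
are isometries into the $\mathbb C^2$-valued Hardy spaces of the upper and lower half-planes. Denote the first of these spaces by $\mathcal H_+$.

**The symbol.** Put $\Theta(x)=I-i\Lambda^*(x-L)^{-1}\Lambda$. From $L^*-L=i\Lambda\Lambda^*$ we obtain $\Theta\Gamma_-=\Gamma_+$ on $\mathbb R\setminus\Sigma_0$, and
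$$
I-\Theta(x)\Theta(w)^*=i(\bar w-x)\,\Lambda^*(x-L)^{-1}(\bar w-L^*)^{-1}\Lambda .\tag{A.2}
$$
Taking $w=x$ shows that $\Theta$ is contractive in the upper half-plane and unitary on $\mathbb R\setminus\Sigma_0$.

The reproducing kernel of $\mathcal H_+$ is $i/(2\pi(x-\bar w))$. Multiplying (A.2) by it gives $\Gamma_+\Gamma_+^*+M_\Theta M_\Theta^*=I$, where $M_\Theta$ is multiplication by $\Theta$ on $\mathcal H_+$. Both maps are isometries, so
$$
\mathcal H_+=\Gamma_+\mathcal H\oplus\Theta\mathcal H_+ .
$$

Let $\Phi=\Theta\sigma_3\Theta^*$. It takes values in $\mathcal P$ and is smooth on $(\mathbb R\cup\{\infty\})\setminus\Sigma_0$. Since $\Phi\Theta u=\Theta\sigma_3u$, the subspace $\Theta\mathcal H_+$ reduces $T(\Phi)$, and $T(\Phi)$ acts there as $I\oplus(-I)$.

On the other summand, let $h_t=e^{itL^*}h$. By (A.1), $\frac d{dt}\langle Ah_t,h_t\rangle=-\langle\sigma_3\Lambda^*h_t,\Lambda^*h_t\rangle$. Therefore
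$$
\langle\Phi\Gamma_+h,\Gamma_+h\rangle=\langle\sigma_3\Gamma_-h,\Gamma_-h\rangle=\int_0^\infty\langle\sigma_3\Lambda^*h_t,\Lambda^*h_t\rangle\,dt=\langle Ah,h\rangle .
$$
So $T(\Phi)$ acts there as $A$.

Finally, a Möbius map of the half-plane onto the disc induces a unitary map of the Hardy spaces. It carries each Toeplitz operator to the one with the transported symbol. We choose the Möbius map so that $[0,1]$ goes into the open upper half circle. ∎

## Appendix B. Proof of Lemma 2.6

The argument follows the localization idea that Howland [9] used for Hankel matrices.

Put $B=T(G)$ and $B_0=\bigoplus_lT(G_l)$. Choose smooth real functions $\varphi_l$ with disjoint supports, such that $\varphi_l=1$ near $\Sigma_l$ and $G=G_l$ on the support of $\varphi_l$. Define
$$
\mathcal J(u_1,u_2,u_3)=\sum_lT(\varphi_l)u_l .
$$
By (F1), $B\mathcal J-\mathcal JB_0$ is of trace class. Pearson's theorem [22, Chapter 6] then gives the existence of the strong limits
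$$
W=\lim_{t\to\infty}e^{itB}\mathcal Je^{-itB_0},\qquad W'=\lim_{t\to\infty}e^{itB_0}\mathcal J^*e^{-itB}
$$
on the absolutely continuous subspaces of $B_0$ and $B$. These limits intertwine the two operators.

Let $\psi=1-\sum_l\varphi_l^2$, so that $\psi G$ is smooth. Modulo compact operators, (F1) and $G^2=I$ give
$$
I-\mathcal J\mathcal J^*\equiv T(\psi),\qquad T(\psi)B^2\equiv T(\psi G)T(G)\equiv T(\psi).
$$
Hence $(I-\mathcal J\mathcal J^*)(I-B^2)$ is compact.

On the absolutely continuous subspace, $I-B^2$ has dense range and $e^{-itB}$ tends weakly to zero. So $(I-\mathcal J\mathcal J^*)e^{-itB}$ tends strongly to zero there, and $W'$ is an isometry.

Likewise $I-\mathcal J^*\mathcal J\equiv\bigoplus_lT(1-\varphi_l^2)$, and each $(1-\varphi_l^2)G_l$ is smooth. The same argument shows that $W$ is an isometry. Each absolutely continuous part is thus equivalent to a direct summand of the other, so their multiplicity functions agree. ∎

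## Appendix C. Proof of Theorem 3.3(ii)

**A block operator with an isolated singular point.** For $w\in\mathbb T$ and a real parameter $R$, put
$$
B(w)=\begin{bmatrix}3+4w^2&4w\\5w&5\end{bmatrix},\qquad \Phi_0(w)=\begin{bmatrix}0&w\\ \bar w&R\end{bmatrix},\qquad \Phi=(B^*)^{-1}\Phi_0B^{-1}.
$$
Since $\det B=15$, the matrix $B^{-1}$ is a polynomial. So $\Phi$ is a Hermitian trigonometric polynomial with $\det\Phi=-1/225$.

Let
$$
Y=\begin{bmatrix}y&\bar\eta\\ \eta&-y\end{bmatrix},\qquad y\in\mathbb R,\ \ \eta\in\mathbb C,
$$
and put $E=T(B^*YB)$. By (F1), $T(\Phi-Y)$ is invertible exactly when $T(\Phi_0)-E$ is.

Let $e_1,e_2$ be the standard basis of $\mathbb C^2$. The kernel of $T(\Phi_0)$ is spanned by the constant $e_1$. Its restriction $T_1$ to the orthogonal complement splits into blocks on the pairs $(w^{n+1}e_1,w^ne_2)$, $n\ge0$. On each pair,
$$
T_1=\begin{bmatrix}0&1\\1&R\end{bmatrix},\qquad T_1^{-1}=\begin{bmatrix}-R&1\\1&0\end{bmatrix}.
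$$
With $v=Be_1$, the first component of $Ee_1$ is
$$
P_+(v^*Yv)=(15\bar\eta+20\eta)\,w+12y\,w^2 .
$$
In particular $\langle Ee_1,e_1\rangle=0$. For small $Y$, the scalar Schur complement of $T(\Phi_0)-E$ at $e_1$ is therefore
$$
-\langle T_1^{-1}Ee_1,Ee_1\rangle+O(\|Y\|^3)=R\big(|15\bar\eta+20\eta|^2+144y^2\big)+c(Y)+O(\|Y\|^3),
$$
where $c$ is a real quadratic form independent of $R$. The coefficient of $R$ is at least $25\|Y\|^2$. Fix $R$ so large that the quadratic part is positive definite. Then $T(\Phi-Y)$ is invertible for all small $Y\ne0$, while $T(\Phi)$ has a nonzero kernel.

Every $\lambda\in\mathbb H$ satisfies $\chi(\lambda)=\lambda_0+iY$, with $\lambda_0$ real and $Y$ as above. The operator
$$
T(i\Phi-\chi(\lambda))=iT(\Phi-Y)-\lambda_0
$$
is invertible whenever $\lambda_0\ne0$, because $T(\Phi-Y)$ is self-adjoint. Hence it is invertible for all small $\lambda\neq0$.

**Concentration at one point.** Let $\theta(z)=\exp\frac{z+i}{z-i}$. This function is inner and is continuous on $\mathbb T\setminus\{i\}$. Multiplication by $\theta$ on $H^2$ is a unilateral shift of infinite multiplicity. So $T(i\Phi\circ\theta-\chi(\lambda))$ is an infinite orthogonal sum of copies of $T(i\Phi-\chi(\lambda))$. It is invertible for small $\lambda\ne0$, and it is not Fredholm for $\lambda=0$.

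**The quaternion symbol.** The Hermitian $2\times2$ matrices with negative determinant form a connected set. We can therefore choose $G$ on the upper half circle so that:

- $-iG$ is Hermitian with negative determinant;
- $G=i\Phi\circ\theta$ near $z=i$;
- $G$ is continuous elsewhere, and $G(\pm1)=i\sigma_3=\chi(i)$.

Extend it by $G^\sharp=G$. The result is skew-Hermitian and continuous off $\pm i$, and both $G$ and $G^{-1}$ are bounded. Let $f$ be the function with symbol $G$.

By (F3), $T(f)-\lambda$ is Fredholm for small $\lambda\ne0$. It is a skew-Hermitian operator minus a real scalar, so it is normal and has index zero. By Lemma 3.1 it is invertible.

If $T(f)$ were Fredholm, then (F3) would make $T(i\Phi\circ\theta)$ Fredholm, which it is not. So $0$ is an isolated point of $\sigma_l(T(f))$. The left spectrum also contains $i$, since $G$ is continuous at $1$ and $G(1)=\chi(i)$. It is therefore disconnected. ∎
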